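# Threshold Calibration: Consistency from Bin Sums and Counts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lopotenco and Dobriban proved that a debiased, partition-based estimator of the squared threshold calibration error is mean-square consistent. Their proof combines an Efron–Stein variance bound with a conditional computation of the bias. We give a short proof that needs neither step. An algebraic identity bounds the error in each bin by a constant plus a multiple of the fluctuation of that bin's sum and count. The sampling model then enters only through the variance of a sum, so pairwise independence of the observations suffices.

## 1 Motivation

Threshold calibration, introduced by Lopotenco and Dobriban [1], asks that the predicted class probabilities of size at least $a$ be jointly correct. The main theorem of [1], its Proposition 1, says that the squared error in this requirement can be estimated consistently by a sum of within-bin U-statistics.

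The difficulty is that each summand is divided by a function of a random bin count. Counts can be small, since nothing is assumed about the bin probabilities. We remove these denominators by algebra before taking any expectation.

### 1.1 How existing proofs proceed

**Distribution-free analyses treat fluctuation and bias separately.** The proof in [1] bounds the effect of replacing one observation, using an add/remove argument and a derivative estimate for the weights, and applies the Efron–Stein inequality. It then conditions on bin memberships to find the mean, and bounds a remainder involving binomial counts. For the binary plug-in estimator, Chatterjee and Barber [2, Proposition 4.1 and Lemma 4.1] likewise prove a concentration bound and a separate bias bound.

**Sharper results use more assumptions.** Kumar, Liang and Ma [3] analyze a debiased estimator under a lower bound on the bin probabilities. Lee et al. [4] and Sun et al. [5] obtain optimal tests and limit laws for related statistics under smoothness conditions.

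**For the absolute error, the denominators cancel.** The binned $\ell_1$ calibration error depends only on unnormalized bin sums. Futami and Fujisawa [6] use this to bound its estimation error by $O(\sqrt{M/n})$ for $M$ bins and $n$ observations. Theirs is the closest idea to ours. For the squared error the denominators do not cancel, and identity (6) below takes the place of the cancellation. Our final summation over bins is the usual one for histograms [7].

## 2 Threshold calibration

Let $(Z,Y)\sim P$, where $Z\in\Delta_{K-1}$ is a vector of predicted probabilities and $Y\in\{e_1,\dots,e_K\}$ is a one-hot label. We write $\|\cdot\|$ for the Euclidean norm and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

**Selected coordinates.** Fix $a\in(0,1)$, and let $T_a(z)$ list the coordinates $k$ with $[z]_k\ge a$. There are at most $J_a=\min\{K,\lfloor 1/a\rfloor\}$ of them. Let $W$ and $V$ be the vectors obtained from $Z$ and $Y-Z$, respectively, by setting the coordinates outside $T_a(Z)$ to zero.

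Knowing $W$ is the same as knowing $T_a(Z)$ and the selected probabilities. Thus threshold calibration means $\mathbb E[V\mid W]=0$ almost surely. Since $Y^\top Z\ge0$,

$$\|V\|^2\le\|Y-Z\|^2\le\|Y\|^2+\|Z\|^2\le2. \tag{1}$$

## 3 Measuring and estimating miscalibration

### 3.1 Calibration error

In this notation, the squared threshold expected calibration error of [1] is

$$\xi^2=\big(\ell_2\text{-ECE}_P^{(T_a)}\big)^2=\mathbb E\,\big\|\mathbb E[V\mid W]\big\|^2 .$$

### 3.2 The debiased estimator

Let $(Z_l,Y_l)_{l=1}^n$ be i.i.d. from $P$, with selected residuals $V_l$. For each $m$, fix a measurable partition $B_{m,1},\dots,B_{m,M}$ of $\Delta_{K-1}$. On each bin, $T_a$ is constant and every selected coordinate varies by at most $1/m$. The number of bins $M=M_m$ satisfies

$$M\le C\,m^{J_a} \tag{2}$$

for a constant $C$ independent of $m$. In [1], the bound (2) is invoked during the proof as a property of the construction. Supplement S2 verifies it for the grid partition and shows that some restriction on $M$ is necessary.

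With $\mathcal I_i=\{l:Z_l\in B_{m,i}\}$ and $N_i=|\mathcal I_i|$, the estimator of [1] is

$$T_{m,n}=\frac1n\sum_{i=1}^M F_i,\qquad F_i=\frac{N_i}{(N_i-1)^2}\sum_{l\ne j\in\mathcal I_i}V_l^\top V_j , \tag{3}$$

where the inner sum is over ordered pairs, and $F_i=0$ if $N_i\le1$.

### 3.3 The consistency guarantee

Put $p_i=\mathbb P(Z\in B_{m,i})$ and $\mu_i=\mathbb E[V\mid Z\in B_{m,i}]$, with $\mu_i=0$ if $p_i=0$. The binned calibration error is

$$\theta_m=\sum_{i=1}^M p_i\|\mu_i\|^2 .$$

**Assumption 3.1** (as in [1]). *$\theta_m\to\xi^2$ as $m\to\infty$.*

The printed definition of $\mu_i$ in [1] contains a stray squared norm. The proof there uses the mean vector, as we do.

**Proposition 1** (Mean-square consistency). *For all $a$, $P$, $m$ and $n$,*

$$\|T_{m,n}-\theta_m\|_{L^2}\le 6\sqrt{\frac Mn}+\frac{8M}{n}. \tag{4}$$

*Consequently, under Assumption 3.1, if $m=m(n)\to\infty$ and $m=o(n^{1/J_a})$, then $\mathbb E[(T_{m,n}-\xi^2)^2]\to0$.*

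## 4 Proof of Proposition 1

Fix a bin and drop its index. Let $S=\sum_{l\in\mathcal I}V_l$ and $\bar V=S/N$, with $\bar V=0$ if $N=0$. Then $S=N\bar V$, $\mathbb ES=np\mu$ and $\mathbb EN=np$. By (1), both $\bar V$ and $\mu$ have norm at most $\sqrt2$.

**Debiasing changes a bin by at most a constant.** Suppose $N\ge2$. Let $h$ and $d$ be the averages of $V_l^\top V_j$ over the pairs in the bin with $l\ne j$ and with $l=j$, respectively. By (1), $|h|,|d|\le2$. Since $F=N^2h/(N-1)$ and $N\|\bar V\|^2=(N-1)h+d$,

$$\big|F-N\|\bar V\|^2\big|=\Big|\Big(2+\frac1{N-1}\Big)h-d\Big|\le8. \tag{5}$$

If $N\le1$, the left side is at most $2$.

**The remaining error is controlled by the sum and the count.** We have

$$N\|\bar V\|^2-np\|\mu\|^2=(\bar V+\mu)^\top(S-np\mu)-(\bar V^\top\mu)(N-np), \tag{6}$$

as one sees by substituting $S=N\bar V$ and expanding. The right side is the inner product of two vectors in $\mathbb R^{K+1}$. The first, $(\bar V+\mu,\,-\bar V^\top\mu)$, always has squared norm at most $8+4=12$. The second is $(S,N)-\mathbb E(S,N)$. As $(S,N)$ is a sum of $n$ independent copies of $(V,1)\mathbf 1\{Z\in B\}$,

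$$\mathbb E\|(S,N)-\mathbb E(S,N)\|^2\le n\,\mathbb E\big[(\|V\|^2+1)\mathbf 1\{Z\in B\}\big]\le3np .$$

By Cauchy–Schwarz, (6) has $L^2$ norm at most $\sqrt{12\cdot3np}=6\sqrt{np}$.

Now sum over the bins. The triangle inequality and $\sum_i\sqrt{p_i}\le\sqrt M$ give

$$\|T_{m,n}-\theta_m\|_{L^2}\le\frac1n\sum_{i=1}^M\big(6\sqrt{np_i}+8\big)\le6\sqrt{\frac Mn}+\frac{8M}n ,$$

which is (4). Finally, $M/n\le Cm^{J_a}/n\to0$ and $\theta_m\to\xi^2$, so $T_{m,n}\to\xi^2$ in $L^2$. $\qquad\blacksquare$

## 5 Discussion

Identity (6) expresses a standard fact: the quadratic-over-linear function $(s,t)\mapsto\|s\|^2/t$ is Lipschitz on the cone $\|s\|\le\sqrt2\,t$, even near $t=0$. The empirical pair $(S,N)$ and its expectation both lie in this cone. For this reason, bins of small probability need no special treatment.

Independence was used once, to add variances. Proposition 1 therefore also holds for identically distributed observations that are only pairwise independent, where the Efron–Stein inequality is unavailable.

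The proof in [1] yields the intermediate estimate $\|T_{m,n}-\theta_m\|_{L^2}=O(J_a/\sqrt n+J_aM/n)$. Its dependence on $M$ is better than that of (4), although both bounds vanish under the same condition $M=o(n)$. For readers who want this rate, Supplement S1 derives it briefly, without the factor $J_a$. The proof of Proposition 1 uses nothing from the supplement.

---

# Supplementary Materials

## S1 A sharper rate

For i.i.d. data, applying Hoeffding's decomposition [8] within each bin gives

$$\|T_{m,n}-\theta_m\|_{L^2}\le\frac4{\sqrt n}+\frac{8M}n .$$

**The linear part.** For $l\in\mathcal I_i$, put $\varepsilon_l=V_l-\mu_i$ and

$$g_l=2\mu_i^\top V_l-\|\mu_i\|^2=\|V_l\|^2-\|\varepsilon_l\|^2 .$$

The variables $g_1,\dots,g_n$ are i.i.d. with mean $\theta_m$. They lie in $[-6,2]$, so their variance is at most $16$. Hence $\|n^{-1}\sum_lg_l-\theta_m\|_{L^2}\le4/\sqrt n$.

**The remainder.** It now suffices to show that, in each bin, $R=F-\sum_{l\in\mathcal I}g_l$ satisfies $\|R\|_{L^2}\le8$. If $N\le1$, then $|R|\le6$. If $N\ge2$, summing $V_l^\top V_j=\varepsilon_l^\top\varepsilon_j+(g_l+g_j)/2$ over pairs gives

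$$R=\frac{Nh}{N-1}+\frac2{N-1}\sum_{l<j\in\mathcal I}\varepsilon_l^\top\varepsilon_j .$$

The first term is at most $4$ in absolute value. Given $\mathcal I$, the vectors $\varepsilon_l$, $l\in\mathcal I$, are independent and centered, with mean squared norm at most $2$. Their pairwise inner products are therefore centered and uncorrelated, with second moments at most $4$. So the second term has conditional second moment at most $8N/(N-1)\le16$. In all cases $\mathbb E[R^2\mid\mathcal I]\le64$, as required. $\qquad\blacksquare$

## S2 Example partitions

**The grid satisfies (2).** Place $z$ and $z'$ in the same bin when $T_a(z)=T_a(z')$ and $\lceil m[z]_k\rceil=\lceil m[z']_k\rceil$ for all selected $k$. Each ceiling lies in $\{1,\dots,m\}$, so

$$M\le\sum_{j=0}^{J_a}\binom Kj m^j\le2^Km^{J_a}.$$

**The grid satisfies Assumption 3.1 for every $P$.** More generally, the assumption holds whenever the bin containing $Z$ is a measurable function of $W$. The argument is the standard one for partitioning estimates [9, Chapter 4], and it does not use (2).

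Write $r(W)=\mathbb E[V\mid W]$, and let $\Pi_m$ denote conditional expectation given the bin. By the tower property, $\theta_m=\|\Pi_mr(W)\|_{L^2}^2$. Let $\varphi:[0,1]^K\to\mathbb R^K$ be continuous, with modulus of continuity $\omega$ for the sup norm on its domain. Since $\Pi_m$ is an $L^2$ contraction and each coordinate of $W$ varies by at most $1/m$ on a bin,

$$\|\Pi_mr(W)-r(W)\|_{L^2}\le2\|r(W)-\varphi(W)\|_{L^2}+\omega(1/m).$$

Continuous functions are dense in $L^2$ of the law of $W$, so the left side tends to zero. Thus $\theta_m\to\xi^2$.

**The number of bins must be restricted.** Take $K=2$ and $a=3/4$, so that $J_a=1$. Let $Y=e_2$ and $Z=(t,1-t)$, with $t$ uniform on $[3/4,1]$. Then $\xi^2=\mathbb Et^2\ge9/16$.

Set $m=\lceil\sqrt n\rceil=o(n)$, but use the grid of mesh $m^{-6}$. Every hypothesis of Proposition 1 other than (2) holds. Each bin has probability at most $4n^{-3}$, so the probability that some two observations share a bin is at most $2/n$. Hence $T_{m,n}=0$ with probability tending to one, and the estimator is inconsistent.
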